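\documentclass{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\\[2mm]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\er}{\operatorname{er}}
\newcommand{\eer}{\widehat{\er}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}

\title{A Converse Theorem for Lifelong Learning with Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In most theories of lifelong learning, experience enters a new task through a prior, a regularizer or a hypothesis set. Many upper bounds are known for this kind of transfer. They do not say what it can achieve at best, or whether anything is lost compared to transferring an arbitrary learning algorithm.

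We answer both questions for binary classification. Our main result characterizes the task environments in which some regularizer, chosen with full knowledge of the environment, learns in the presence of label noise. The deciding quantity is the value of the best Rademacher bound, and it has a dual description as a transport distance between the tasks and pure noise. We then show that priors are strictly weaker than algorithms. In an environment built from Gaussian mixtures in $\mathbb{R}^d$, the Gibbs posterior of any prior at any temperature needs $\Omega(\sqrt d)$ times more examples than a simple voting rule, and it saves only a constant factor over using no transfer at all. No number of observed tasks changes this. As a consequence, even randomized regularization fails to learn a partial concept class of VC dimension one under label noise.
\end{abstract}

\section{Introduction}
A system that has solved many related problems should need little data for the next one. To benefit from its past, it has to store what it has learned in some form. The usual choice is a preference among predictors: on a new task the system trades off the training error against a penalty that was learned from earlier tasks. Learned priors, learned norms and learned hypothesis sets are all instances of this scheme.

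This raises a question that comes before any generalization bound: \emph{how much of what can be known about a family of tasks can be expressed as a preference among predictors?} In this work we determine when the scheme succeeds, and we show that it can miss almost all of the available benefit.

\paragraph{Lifelong Learning.}
In the model of \citet{baxter}, tasks are drawn independently from an \emph{environment}, and the agent learns a hypothesis set. \citet{pentina} let the agent learn a distribution over priors instead. They proved a PAC-Bayesian bound on the risk for future tasks, and proposed to use its value to judge the transferred information. Their bound has been sharpened and turned into practical methods, for example by \citet{amit}, \citet{rothfuss}, \citet{guan} and \citet{riou}. \citet{zakerinia} pointed out that many methods used in practice are not of this form, and proved bounds for learning the algorithm itself. These works leave open whether a suitable prior could always have done as well. They also leave open whether a small bound is necessary for successful transfer, or merely sufficient.

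In Section~\ref{sec:main} we assign to every environment a complexity $\Gamma_m$, the smallest value that a Rademacher bound for $m$ examples can take when the penalty is chosen freely. We prove a converse: if any regularized learner tolerates label noise, then $\Gamma_m$ is small. Thus the programme of choosing what to transfer by minimizing a bound is complete for noise-tolerant regularized learners, once general penalties are allowed. We also express $\Gamma_m$ in terms of the environment alone. It measures how well randomly labeled data can imitate a task when the examples are inspected one at a time.

In Section~\ref{sec:sep} we find an exact imitation of this kind for mixtures of two Gaussians. It yields an environment in which excess risk of order $\gamma$ can be reached with $O(1/\gamma^2)$ examples, while every prior and every regularizer needs $\Omega(\sqrt d/\gamma^2)$. The tasks obey a distribution-free assumption of VC dimension one, so the advantage of the algorithm does not rest on a special input distribution.

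\paragraph{Known Limitations.}
\citet{livni} showed that PAC-Bayesian bounds cannot explain the learning of thresholds. \citet{nagarajan} and \citet{glasgow} showed that uniform convergence can fail to explain particular learners in high-dimensional models close to ours. These results limit bounds, and in their examples the learner itself works well. \citet{alon} proved that empirical risk minimization over a fixed class fails for some partial concept classes, and asked for principles that could replace it. Related failures of regularization are known for multiclass problems \citep{asilis,hou}. There the class or regularizer is fixed first and the hard task is chosen afterwards. Lifelong learning reverses this order, because the penalty is fitted to the distribution of tasks. Our lower bounds hold in the reversed order, for arbitrary sets of predictors, and they concern the actual risk.

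\paragraph{Priors as penalties.}
We consider inputs in a set $\X$, labels in $\{-1,1\}$ and the $0/1$ loss. The Gibbs predictor of a distribution $Q$ over classifiers has expected loss $\frac12(1-yh_Q(x))$ on an example $(x,y)$, where $h_Q=\E_{g\sim Q}\,g$. We therefore call any function $h:\X\to[-1,1]$ a \emph{predictor}, give it the loss $\frac12(1-yh(x))$, and write $\eer_S(h)$ for its average loss on a training set $S$.

A \emph{penalty} is a function $R$ from predictors to $\mathbb{R}\cup\{\infty\}$ that is bounded below and not identically $\infty$. A learner $S\mapsto h_S$ is \emph{$R$-regularized} if
\begin{equation}
h_S\in\argmin_h\ \big[\,\eer_S(h)+R(h)\,\big].
\label{eq:rerm}
\end{equation}
Ties may be broken in any way.\footnote{As usual, we assume that the predictors, infima, suprema and approximate minimizers that occur are measurable. On finite spaces this is no restriction.} Empirical risk minimization over a set $H$ corresponds to the penalty that is $0$ on $H$ and $\infty$ elsewhere. The Gibbs posterior of a prior $P$ at inverse temperature $\lambda$ minimizes $\eer_S(h_Q)+\KL(Q\|P)/\lambda$, so it corresponds to
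\begin{equation}
R_{P,\lambda}(h)=\inf\{\KL(Q\|P)/\lambda:\ h_Q=h\}.
\label{eq:klpen}
\end{equation}
The minimizer of any other PAC-Bayesian bound of the form ``training error plus a function of $Q$ and $P$'' is regularized in the same way.

\section{The Complexity of a Task Environment}\label{sec:main}
A task $t$ is a distribution $D_t$ over $\X\times\{-1,1\}$, and $\er_t(h)$ is the expected loss of $h$ under $D_t$. An environment $\tau$ is a distribution over tasks. The \emph{transfer risk} of a learner with $m$ examples is $\E\er_t(h_S)$, where $t\sim\tau$ and $S\sim D_t^m$. Its infimum over all learners is $\er^*_m(\tau)$. We allow the penalty to depend on $\tau$ in any way. Lower bounds therefore apply to agents that have observed any number of tasks.

Draw $t\sim\tau$, draw inputs $x_1,\dots,x_m$ from $D_t$, and attach independent fair signs $\sigma_1,\dots,\sigma_m$ as labels. We call $\omega=(x_i,\sigma_i)_{i\le m}$ a \emph{noise sample}. The ability of a penalty to fit noise is measured by
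\[
\Rad_m(R)=\E_\omega\sup_h\Big[\frac1{2m}\sum_{i=1}^m\sigma_ih(x_i)-R(h)\Big].
\]
Penalized complexities of this type were used by \citet{foster} in online learning. We define the \emph{complexity of the environment} as
\begin{equation}
\Gamma_m(\tau)=\inf_R\Big\{\E_{t\sim\tau}\inf_h\big[\er_t(h)+R(h)\big]+\Rad_m(R)\Big\}.
\label{eq:gamma}
\end{equation}
Adding a constant to $R$ does not change the sum, and if $\inf R=0$ both terms are nonnegative. Allowing only $h\equiv0$ gives the value $\frac12$, which is the risk of guessing. Hence $0\le\Gamma_m\le\frac12$.

To express tolerance to noise we use the standard device of agnostic lower bounds, noisy labels on a finite set. For an integer $L$ and $\gamma\in(0,1]$, the \emph{noisy environment} $\tau_{L,\gamma}$ generates a task as follows. Draw $t\sim\tau$ and a \emph{pool} $(x_j,y_j)_{j\le L}\sim D_t^L$. An example of the new task is a uniformly chosen pool element whose label is flipped with probability $\nu=(1-\gamma)/2$. The risk of $h$ on this task is
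\[
\nu+\gamma\cdot\frac1L\sum_{j=1}^L\frac{1-y_jh(x_j)}2 .
\]
So the transfer risk of a learner on $\tau_{L,\gamma}$ has the form $\nu+\gamma\eps$, where $\eps$ is its expected error on the unflipped pool. We call $\eps$ the \emph{clean error}.

Finally, we describe tasks and noise samples by signed measures on $\X$:
\[
b_t(B)=\E_{(x,y)\sim D_t}\big[y\,\mathbf 1(x\in B)\big],
\qquad
a_\omega=\frac1m\sum_{i=1}^m\sigma_i\delta_{x_i}.
\]
We write $\langle b,h\rangle=\int h\,db$ and $\|b\|=\sup_h\langle b,h\rangle$, so that $\er_t(h)=\frac12(1-\langle b_t,h\rangle)$.

\begin{theorem}\label{thm:main}
Let $\tau$ be any environment.

\smallskip\noindent
(a) \emph{Sufficiency.} For every $m$ and every $\Gamma\in(\Gamma_m(\tau),1]$ there is a penalty $R$ with the following properties. With $m$ examples, $2R$-regularized learners have transfer risk at most $2\Gamma$ on $\tau$, and $(2R/\sqrt\Gamma)$-regularized learners have clean error at most $3\sqrt\Gamma/\gamma$ on $\tau_{m,\gamma}$ for every $\gamma$.

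\smallskip\noindent
(b) \emph{Necessity.} If a regularized learner has clean error $\eps$ on $\tau_{L,\gamma}$ with $m\ge L$ examples, then
\begin{equation}
\Gamma_L(\tau)\ \le\ 3\sqrt{2\eps}+6\gamma\sqrt{m/L}+2/\sqrt L .
\label{eq:converse}
\end{equation}
The same holds if the penalty is random and independent of the new task and its data.

\smallskip\noindent
(c) \emph{Dual form.} With the infimum taken over all couplings of a task $t'\sim\tau$ and a noise sample $\omega$,
\begin{equation}
\Gamma_m(\tau)\ \ge\ \frac12-\frac12\inf\ \E\big\|\,b_{t'}-\E[a_\omega\mid t']\,\big\| .
\label{eq:dual}
\end{equation}
Equality holds if $\X$ and the set of tasks are finite.
\end{theorem}

\begin{proof}
A training set $S$ from $\tau_{L,\gamma}$ is determined by the pool, by uniform indices $J_1,\dots,J_m\in\{1,\dots,L\}$, and by signs $\eta_1,\dots,\eta_m$ of mean $\gamma$. Its examples are $(x_{J_i},\eta_iy_{J_i})$. We generate $\eta_i$ from a fair sign $\eta_i^0$ by changing $-1$ to $1$ with probability $\gamma$. Define the weights
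\[
w_j=\sum_{i:J_i=j}\eta_i,\qquad w_j^0=\sum_{i:J_i=j}\eta^0_i,\qquad w_j^\pm=\max\{\pm w_j,0\}.
\]
They are independent of $t$ and the pool, and
\begin{equation}
\eer_S(h)=\frac12-\frac1{2m}\sum_{j=1}^Lw_jy_jh(x_j).
\label{eq:weights}
\end{equation}
We need the following facts, which are proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Let $\rho=m/L\ge1$. Then $w_j\ge w_j^0$ and $\E(w_j-w^0_j)=\gamma\rho$. One can write $w_j^0=\sigma_j|w_j^0|$ with independent fair signs $\sigma_j$ that are independent of $(|w^0_j|)_{j\le L}$. Moreover, $\E(w_j^0)^2=\rho$ and
\[
\E|w_j^0|\ge\frac{\sqrt\rho}2,\qquad
\E(w_j^-)^2\le\frac\rho2,\qquad
\E w_j^-\ge\frac{\sqrt\rho}4-\gamma\rho,\qquad
\Var\sum_jw_j^-\le m .
\]
\end{lemma}

\emph{Part (a).} Symmetrization with a second sample gives, for any penalty,
\[
\E\sup_h\big[\er_t(h)-\eer_S(h)-2R(h)\big]
\le\E\sup_h\Big[\frac1{2m}\sum_i\sigma_i\big(y_ih(x_i)-y_i'h(x_i')\big)-2R(h)\Big]\le2\Rad_m(R).
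\]
Hence a $2R$-regularized learner satisfies
\begin{align}
\E\er_t(h_S)&\le\E\inf_h\big[\eer_S(h)+2R(h)\big]+2\Rad_m(R)\notag\\
&\le\E_t\inf_h\big[\er_t(h)+2R(h)\big]+2\Rad_m(R).
\label{eq:oracle}
\end{align}
Choose $R$ for which the sum in~\eqref{eq:gamma} is below $\Gamma$. Rounding the values of the predictors and of $R$ to a fine grid preserves this, and it ensures that the minimum in~\eqref{eq:rerm} is attained for all positive multiples of $R$. The first claim follows from~\eqref{eq:oracle}.

For the second claim let $K=1/\sqrt\Gamma\ge1$ and apply~\eqref{eq:oracle} to the environment $\tau_{m,\gamma}$ and the penalty $KR$. After moving the expectation over the pool inside the infimum, the first term is at most $\nu+2K\E_t\inf_h[\er_t(h)+R(h)]$. The complexity of $KR$ in the noisy environment is
\[
\E\sup_h\Big[\frac1{2m}\sum_{j=1}^m\sigma_j|w_j^0|h(x_j)-KR(h)\Big].
\]
Truncating the weights $|w_j^0|$ at $K$ changes it by at most $1/(8K)$, because $|w|-K\le w^2/(4K)$ and $\E(w_j^0)^2=1$. The expectation over the signs is a convex function of the weights. On $[-K,K]^m$ it is therefore largest at a vertex, and all vertices give the same value. So the complexity is at most $K\Rad_m(R)+1/(8K)$. Altogether $\gamma\eps\le2K\Gamma+1/(4K)\le3\sqrt\Gamma$.

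\smallskip
\emph{Part (b).} The right hand side of~\eqref{eq:converse} is concave in $\eps$, so it suffices to treat a fixed penalty $R$. Put $\rho=m/L$, $\theta=\gamma\sqrt\rho$ and
\[
e_j=\frac{1-y_jh_S(x_j)}2,\qquad
r=\frac1L\E\sum_jw_j^-e_j,\qquad
f=\E\er_t(h_S).
\]
Here $r$ measures how much the learner follows wrong labels, and $f$ is its error on fresh examples from the task $t$ that generated the pool. Since $e_j^2\le e_j$ and $\eps=\frac1L\E\sum_je_j$, the Cauchy--Schwarz inequality gives
\begin{equation}
r\le\sqrt{\rho\eps/2}.
\label{eq:r}
\end{equation}
We show that $r$ controls first the error $f$ and then the complexity of the penalty.

Fix the indices and signs $(J,\eta)$, and fix $j$ with $w_j<0$. Let $S'$ arise from $S$ by replacing the $j$-th pool element by an independent example $(x',y')\sim D_t$. On $S$ the objective~\eqref{eq:rerm} is no larger at $h_S$ than at $h_{S'}$, and on $S'$ the opposite holds. When we add these two inequalities, the penalties and all other pool elements cancel. By~\eqref{eq:weights} and $w_j<0$, what remains is
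\[
y_jh_S(x_j)+y'h_{S'}(x')\ \le\ y_jh_{S'}(x_j)+y'h_S(x').
\]
The two examples are exchangeable. Taking expectations gives $\E[e_j\mid J,\eta]\ge F$, where $F=\E[\er_t(h_S)\mid J,\eta]$. We multiply by $w_j^-$, sum over $j$ and average over $(J,\eta)$. The variable $F\in[0,1]$ has mean $f$ and variance at most $\frac14$, so its covariance with $\sum_jw_j^-$ is at least $-\sqrt m/2$. Thus
\begin{equation}
r\ \ge\ f\,\E w_1^--\frac{\sqrt m}{2L}.
\label{eq:fresh}
\end{equation}
With Lemma~\ref{lem:weights}, \eqref{eq:r} and $f\le1$ this yields
\begin{equation}
f\le4\sqrt{\eps/2}+4\theta+2/\sqrt L.
\label{eq:f}
\end{equation}

Next, $h_S$ maximizes $\sum_jw_jy_jh(x_j)-2mR(h)$. The value $R(h_S)$ lies within $1$ of $\inf R$, so it is integrable. The expected maximum is
\[
\E\sum_jw_j(1-2e_j)-2m\E R(h_S)\ \le\ \gamma m+2Lr-2m\E R(h_S).
\]
Replacing $w$ by $w^0$ changes the maximum by at most $\sum_j(w_j-w_j^0)$, which has mean $\gamma m$. The signs $\sigma_jy_j$ are fair, and they are independent of the pool and of the magnitudes $|w_j^0|$. By Jensen's inequality, replacing these magnitudes by their mean $\kappa=\E|w_1^0|$ does not increase the expected supremum. Therefore
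\[
\E\sup_h\Big[\kappa\sum_{j=1}^L\sigma_jh(x_j)-2mR(h)\Big]\le2\gamma m+2Lr-2m\E R(h_S).
\]
Divide by $2\kappa L$ and set $\tilde R=\rho R/\kappa$. Using $\kappa\ge\sqrt\rho/2$ and~\eqref{eq:r}, we obtain
\begin{equation}
\E\tilde R(h_S)+\Rad_L(\tilde R)\le\frac{\gamma\rho+r}\kappa\le2\theta+2\sqrt{\eps/2}.
\label{eq:rad}
\end{equation}
By definition, $\Gamma_L(\tau)\le f+\E\tilde R(h_S)+\Rad_L(\tilde R)$. Adding~\eqref{eq:f} and~\eqref{eq:rad} proves~\eqref{eq:converse}.

\smallskip
\emph{Part (c).} Fix a coupling and a penalty, and let $h_t$ be an approximate minimizer of $\er_t+R$. Evaluating the supremum in $\Rad_m(R)$ at $h_{t'}$ makes the penalty cancel:
\[
\E\big[\er_{t'}(h_{t'})+R(h_{t'})\big]+\Rad_m(R)\ \ge\ \frac12-\frac12\E\big\langle b_{t'}-\E[a_\omega\mid t'],\,h_{t'}\big\rangle .
\]
This implies~\eqref{eq:dual}. In the finite case, choose a number $u_\omega$ for every possible noise sample and let $R(h)=\frac12\max_\omega(\langle a_\omega,h\rangle-u_\omega)$. Then $\Rad_m(R)\le\frac12\E u_\omega$. With $q$ ranging over distributions on noise samples, the minimax theorem gives
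\begin{align*}
2\Gamma_m(\tau)-1
&\le\E u_\omega+\E_t\min_h\max_q\sum_\omega q(\omega)\big(\langle a_\omega-b_t,h\rangle-u_\omega\big)\\
&=\E u_\omega+\E_t\max_q\Big[-\Big\|\sum_\omega q(\omega)a_\omega-b_t\Big\|-\sum_\omega q(\omega)u_\omega\Big].
\end{align*}
Consider the problem of maximizing $-\E_t\|\sum_\omega q_t(\omega)a_\omega-b_t\|$ over families $(q_t)$ whose average $\E_tq_t$ is the law of the noise sample. These families are exactly the couplings. The problem is a feasible and bounded linear program, and the last display is its Lagrangian dual function at $u$. Minimizing over $u$ gives equality in~\eqref{eq:dual}.
\end{proof}

Part (b) is the main new step. Its exchange argument is the monotonicity of optimizers that is familiar from mechanism design \citep{rochet}. Part (a) uses standard tools. Once $\Gamma_m$ has been identified, part (c) is an instance of the duality for barycentric transport costs of \citet{gozlan}, which goes back to \citet{strassen}.

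Parts (a) and (b) match in the following sense. For any family of environments, $\Gamma_m\to0$ uniformly over the family if and only if, for every fixed $\gamma$, the best clean error of a regularized learner on $\tau_{m,\gamma}$ with $m$ examples tends to $0$ uniformly. For the ``if'' direction, take $L=m$ in~\eqref{eq:converse} and let first $m\to\infty$ and then $\gamma\to0$.

Part (c) identifies the obstacle. Suppose that a noise sample can be coupled with a task $t'$ such that each example $(x_i,\sigma_i)$, taken alone, is distributed according to $D_{t'}$ given $t'$. Then $\E[a_\omega\mid t']=b_{t'}$ and $\Gamma_m=\frac12$. The examples need not be independent given $t'$, and an algorithm might expose the imitation by comparing two of them. The training error cannot do so, because it is a sum over single examples.

The complexity can also be controlled from observed tasks. Let
\[
G(R,S)=\inf_h\big[\eer_S(h)+2R(h)\big]+2\E_\sigma\sup_h\Big[\frac1{2m}\sum_i\sigma_ih(x_i)-R(h)\Big]\ \in[0,2].
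\]
Fix a hyperprior $\mathcal P$ over penalties, and let $S_1,\dots,S_n$ be training sets of size $m$ from $n$ independent tasks. Applying the change of measure and Hoeffding's lemma to $G$, as in Lemma~2 of \citet{pentina}, and using the first line of~\eqref{eq:oracle} gives the following. With probability at least $1-\delta$, for all hyperposteriors $\mathcal Q$, the transfer risk of the $2R$-regularized learner with $R\sim\mathcal Q$ is at most
\begin{equation}
\E_{R\sim\mathcal Q}\frac1n\sum_{i=1}^nG(R,S_i)+\frac1{\sqrt n}\Big(\KL(\mathcal Q\|\mathcal P)+\frac12+\log\frac1\delta\Big).
\label{eq:lifelong}
\end{equation}
This bound depends only on the data, and $\inf_R\E G(R,S)\le2\Gamma_m$. By part (b), whenever some regularized learner tolerates noise, there is a penalty for which its first term is small.

We now relate $\Gamma_m$ to the two established forms of transfer.

\subsection{Prior Transfer}\label{sec:prior}
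For the penalty~\eqref{eq:klpen}, the change of measure inequality and Hoeffding's lemma give $\Rad_m(R_{P,\lambda})\le\lambda/(8m)$. Hence, for any posterior $Q$ that depends on the task and possibly on further randomness,
\begin{equation}
\Gamma_m(\tau)\le\E\Big[\er_t(h_Q)+\frac{\KL(Q\|P)}\lambda\Big]+\frac\lambda{8m}.
\label{eq:pb}
\end{equation}
As $n\to\infty$, the bound of \citet{pentina} for a base learner $Q=Q(S,P)$ converges to an average over priors of
\[
B(P)=\E\Big[\eer_S(h_Q)+\frac{\KL(Q\|P)}{\sqrt m}\Big]+\frac1{8\sqrt m}.
\]
Since $\E\er_t(h_Q)\le B(P)$, inequality~\eqref{eq:pb} with $\lambda=\sqrt m$ shows $B(P)\ge\Gamma_m/2$ for every prior and every base learner.

In the other direction, a standard mutual information argument \citep{catoni,xu} limits how far priors can fall behind algorithms. Let $I$ be the mutual information between a task and one of its examples. Take any learner that uses $k$ examples. Let $P$ be the law of its output and $Q$ the conditional law given $t$. The examples are independent given $t$, so $\E\KL(Q\|P)\le kI$. Optimizing $\lambda$ in~\eqref{eq:pb} gives
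\begin{equation}
\Gamma_m(\tau)\le\er_k^*(\tau)+\sqrt{\frac{kI}{2m}}.
\label{eq:info}
\end{equation}
If all tasks share their input distribution, then $I\le\log2$, and at fixed accuracy priors lose only a constant factor in the sample size. In Section~\ref{sec:gauss} we show that the factor $I$ is necessary, even when all penalties are allowed.

\subsection{Hypothesis Set Transfer}\label{sec:class}
Following \citet{baxter}, one may transfer a set $H$ of predictors, for example all linear predictors on a learned representation. Let $\Rad_m(H)$ be the complexity of the corresponding penalty. Then
\begin{equation}
\Gamma_m(\tau)\ \le\ \inf_H\Big\{\E_t\inf_{h\in H}\er_t(h)+\Rad_m(H)\Big\}\ \le\ 2\sqrt{\Gamma_m(\tau)}.
\label{eq:class}
\end{equation}
The first inequality holds by definition. For the second, take $\Gamma\in(\Gamma_m,1]$ and a penalty with $\inf R=0$ for which the sum in~\eqref{eq:gamma} is below $\Gamma$. Put $H=\{h:R(h)\le\sqrt\Gamma\}$. Then $\Rad_m(H)\le\Rad_m(R)+\sqrt\Gamma$. For every predictor $g$ we also have $\inf_{h\in H}\er_t(h)\le(\er_t(g)+R(g))/\sqrt\Gamma$, since either $g\in H$ or the right hand side exceeds $1$. The two estimates add up to at most $2\sqrt\Gamma$.

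Together with Theorem~\ref{thm:main}, this shows that noise-tolerant regularization succeeds in the same environments as the transfer of a hypothesis set, up to a polynomial change in accuracy.

\section{Priors versus Algorithms}\label{sec:sep}
We now show that these are not all the environments in which learning is possible. Fix integers $d$ and $L$. In the environment $\G$, a task is a vector $\mu\sim\mathcal N(0,I_d/L)$. An example of this task has a fair label $y$ and the input
\[
x=y\mu+\xi,\qquad\xi\sim\mathcal N(0,I_d).
\]
For large $d$ these tasks are very easy, as the next lemma shows. Its proof is in Appendix~\ref{app:inner}.

\begin{lemma}\label{lem:inner}
Let $k\le L$, and let $(x_1,y_1),\dots,(x_k,y_k),(x,y)$ be examples from a random task of $\G$. Then
\[
\Pr\Big[y\sum_{i=1}^ky_i\langle x_i,x\rangle\le0\Big]\le\exp\Big(-\frac{dk}{8L^2}\Big).
\]
In particular, $\er_k^*(\G)$ is at most the right hand side.
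\end{lemma}

\subsection{Noise that Imitates a Task}\label{sec:gauss}
When $d\gg L^2$, one example suffices to solve a task of $\G$. Nevertheless, the complexity stays at its largest possible value up to sample size $L$.

\begin{theorem}\label{thm:gauss}
Let $m\le L$. In every dimension $d$ the following holds.

\smallskip\noindent
(a) $\Gamma_m(\G)=\frac12$.

\smallskip\noindent
(b) Suppose that a penalty $R$ and an integrable function $U$ satisfy, almost surely,
\[
\er_\mu(h)\le\eer_S(h)+R(h)+U(\mu,S)\quad\text{for all }h.
\]
Then for every learner the right hand side, evaluated at $h_S$, has expectation at least $\frac14$.

\smallskip\noindent
(c) Let the training labels be flipped independently with any probability $\nu$. Then every regularized learner satisfies $\E\eer_S(h_S)\le\E\er_\mu(h_S)$, where the left hand side uses the noisy labels and the right hand side uses the clean ones.
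\end{theorem}

\begin{proof}
Let $x_i=y_i\mu+\xi_i$ for $i\le m$. Let $\sigma_1,\dots,\sigma_m$ be signs, each of them fair, such that $(y,\sigma)$ is independent of $(\mu,\xi)$. With an independent $g\sim\mathcal N(0,I_d)$, define
\begin{equation}
\mu'=\frac1L\Big(\sum_{i=1}^m\sigma_i\xi_i+\sqrt{L-m}\;g\Big).
\label{eq:coupling}
\end{equation}
Condition on $(y,\sigma)$. All vectors are then jointly Gaussian with independent coordinates, and $\mu'\sim\mathcal N(0,I_d/L)$ is independent of $\mu$. In each coordinate, $x_i$ has variance $1+1/L$ and covariance $\sigma_i/L$ with $\mu'$. So $x_i-\sigma_i\mu'$ is standard Gaussian and independent of $\mu'$. The law of $\mu'$ does not depend on $(y,\sigma)$, so $\sigma_i$ remains fair given $\mu'$. We conclude:
\begin{equation}
\text{$\mu'$ is a task of $\G$, and given $\mu'$ each pair $(x_i,\sigma_i)$ has distribution $D_{\mu'}$.}
\label{eq:imitate}
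\end{equation}

For (a), take the $\sigma_i$ to be the signs of the noise sample and apply Theorem~\ref{thm:main}(c).

For (b) and (c), let $\sigma_i$ be the labels of $S$. Let $h'$ be the output of the learner on a fresh training set from the task $\mu'$, with noisy labels in case (c). Then $h'$ has the same law as $h_S$, and by~\eqref{eq:imitate},
\[
\E\eer_S(h')=\E\er_{\mu'}(h')=\E\er_\mu(h_S).
\]
In case (c), take expectations in $\eer_S(h_S)+R(h_S)\le\eer_S(h')+R(h')$. The penalties cancel and the claim follows.

In case (b), let $B$ be the expectation in question. Then $\E\er_\mu(h_S)\le B$ and $\E R(h_S)+\E U\le B$. The task $\mu$ is independent of $h'$ and has the same law as $-\mu$, so $\E\er_\mu(h')=\frac12$. Applying the assumed inequality to $h'$ gives $\frac12\le2B$.
\end{proof}

Part (b) covers all uniform bounds of this additive form, whatever is known about the environment. Part (c) says that a regularized learner that predicts well must fit nearly all of the wrong labels. It is known that such overfitting can be harmless in Gaussian mixtures \citep{chatterji}, and that it can be necessary in linear regression \citep{cheng}. Here it is unavoidable for every penalty on every set of predictors.

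The threshold $m=L$ is sharp for large $d$. Let $\alpha=\sqrt{d/L}$, and let $H$ consist of the functions $\langle v,\cdot\rangle$ with $\|v\|_2\le1/\alpha$, clipped to $[-1,1]$. The contraction principle \citep{blm} gives $\Rad_m(H)\le\frac12\sqrt{(L+1)/m}$. The choice $v=\mu/(\alpha\|\mu\|_2)$ has average error at most $\frac12(\E|1-\|\mu\|_2/\alpha|+1/\alpha)\le\sqrt{2L/d}$. Hence
\[
\Gamma_m(\G)\le\tfrac12\sqrt{(L+1)/m}+\sqrt{2L/d}.
\]

The theorem also shows that~\eqref{eq:info} is tight at fixed accuracy. In $\G$ we have $I=\frac d2\log(1+1/L)\le d/(2L)$. For any $k\le L$, choose $d=\lceil8L^2\log(1/\eps)/k\rceil$. Then $\er^*_k(\G)\le\eps$ and $kI\le4L\log(1/\eps)+1$, while $\Gamma_L(\G)=\frac12$.

\subsection{A Separation in Sample Complexity}
Combining Theorem~\ref{thm:gauss} with the converse turns a statement about bounds into a statement about the actual risk. We compare regularized learners with a vote by similarity, in the style of \citet{balcan}:
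\begin{equation}
h_S(x)=\sign\sum_{(x',y')\in S}y'\sign\langle x',x\rangle .
\label{eq:vote}
\end{equation}

\begin{theorem}\label{thm:sep}
Let $L\ge10^4$, $0<\gamma\le1/(200\sqrt L)$, $\eps\in(0,1)$ and $d\ge8L^2\log(8/\eps)$. In the environment $\G_{L,\gamma}$ the following holds.

\smallskip\noindent
(a) The rule~\eqref{eq:vote} has clean error at most $\eps$ for all $m\ge8\log(2/\eps)/\gamma^2$.

\smallskip\noindent
(b) Every regularized learner, with a fixed or random penalty, has clean error greater than $\frac1{100}$ for all $m\le L/(200\gamma)^2$. This includes the Gibbs posteriors of all priors at all temperatures, under any hyperposterior.

\smallskip\noindent
(c) Empirical risk minimization over all functions has clean error at most $\eps$ for all $m\ge2L\log(1/\eps)/\gamma^2$.
\end{theorem}

\begin{proof}
(a) For pool elements $j$ and $l$ let $M_{lj}=y_ly_j\sign\langle x_l,x_j\rangle$. Then $M_{jj}=1$, and Lemma~\ref{lem:inner} with $k=1$ gives $\Pr[M_{lj}\ne1]\le\eps/8$. Fix $j$. By Markov's inequality, with probability at least $1-\eps/2$ at most a quarter of the entries $M_{lj}$ differ from $1$. For such a pool, the terms $\eta_iM_{J_ij}$ are independent and have mean at least $\gamma/2$. The rule is correct on $x_j$ if their sum is positive. By Hoeffding's inequality this fails with probability at most $e^{-m\gamma^2/8}\le\eps/2$.

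(b) Let $\eps'$ be the clean error of the learner. If $m\ge L$, Theorems~\ref{thm:main}(b) and~\ref{thm:gauss}(a) give
\[
\tfrac12\le3\sqrt{2\eps'}+0.03+0.02,
\]
so $\eps'\ge0.011$. If $m<L$, no learner of any kind succeeds. Replacing $\mu$ by $-\mu$ and every $y_j$ by $-y_j$ preserves the law of the pool and leaves its inputs unchanged. The clean errors of any predictor on the two pools sum to $1$. The divergence between the two laws of the training set is $m\gamma\log\frac{1+\gamma}{1-\gamma}\le3L\gamma^2$. By Pinsker's inequality their total variation distance is below $0.01$, so $\eps'\ge0.49$.

(c) The pool inputs are almost surely distinct, so by~\eqref{eq:weights} the minimizer is correct on $x_j$ whenever $w_j>0$. With $e^{2\lambda}=(1+\gamma)/(1-\gamma)$,
\[
\Pr[w_j\le0]\le\E e^{-\lambda w_j}=\Big(1-\frac{1-\sqrt{1-\gamma^2}}L\Big)^m\le e^{-m\gamma^2/(2L)}\le\eps .
\]
\end{proof}

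Take $\eps=1/100$ and $d$ of order $L^2$. Excess risk $\gamma/100$ then costs $O(1/\gamma^2)$ examples if an algorithm may be transferred. It costs $\Theta(\sqrt d/\gamma^2)$ examples with the best prior, which is also the cost of learning from scratch.

\subsection{Partial Concept Classes}
The tasks above satisfy an assumption that does not mention any distribution. A partial concept labels a subset of $\X$, called its support. Let $\mathcal A_d$ be the class of partial concepts on $\mathbb{R}^d$ such that
\[
yy'\langle x,x'\rangle>0\quad\text{for all labeled points $(x,y)$ and $(x',y')$ of the concept.}
\]
In words, equal labels form acute angles and different labels form obtuse angles. No pair of points is shattered, so $\mathcal A_d$ has VC dimension one. \citet{alon} proved that every partial class of finite VC dimension is agnostically learnable, with a sample size bounded in terms of that dimension, the accuracy and the confidence. Regularization cannot achieve this, however small the noise rate.

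\begin{corollary}\label{cor:partial}
Let $\nu\in(0,\frac12)$, $m\ge(e/\nu)^4$ and $d\ge8m^2\log(500m^2/\nu^4)$. For every regularized learner with a fixed or random penalty there are a concept in $\mathcal A_d$ and a distribution on its support with the following property. If labels are flipped with probability $\nu$, the expected excess risk after $m$ examples is at least $(1-2\nu)\nu^4/1000$.
\end{corollary}

\begin{proof}
Consider $\G_{L,\gamma}$ with $L=m$ and $\gamma=1-2\nu$. Fix a penalty and use the notation from the proof of Theorem~\ref{thm:main}(b). Let $q=\E w_1^-$. A pool element is drawn exactly once with probability at least $1/e$, so $\nu/e\le q\le\E|w_1|\le1$.

Condition on the weights and apply~\eqref{eq:coupling} to the pool, with $\sigma_j=-y_j$ if $w_j<0$ and $\sigma_j=y_j$ otherwise. Let $h'$ be trained on a fresh pool from $\mu'$, with fresh indices and noise. By~\eqref{eq:imitate}, $\E[w_jy_jh'(x_j)]=(1-2f)\E|w_j|$. Since $h'$ has the same law as $h_S$, the optimality of $h_S$ gives
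\[
\E\sum_jw_j(1-2e_j)\ge(1-2f)\E\sum_j|w_j| .
\]
Now $|w_j|-w_j(1-2e_j)=2w_j^+e_j+2w_j^-(1-e_j)$, so $q-r\le f\,\E|w_1|\le f$. Inserting this into~\eqref{eq:fresh} gives
\[
(1+q)r\ge q^2-\frac1{2\sqrt m}\ge\frac{q^2}2 .
\]
Thus $r\ge q^2/4$. By~\eqref{eq:r}, the clean error is at least $2r^2\ge q^4/8\ge\nu^4/500$. This remains true after averaging over the penalty.

By Lemma~\ref{lem:inner} and a union bound over pairs, the pool fails to be a concept of $\mathcal A_d$ with probability at most $\nu^4/1000$. Hence some pool in $\mathcal A_d$ has expected clean error at least $\nu^4/1000$. The excess risk is $\gamma$ times the clean error.
\end{proof}

\section{Conclusion}
We determined when lifelong learning by means of priors and regularizers can succeed in the presence of label noise. One quantity, $\Gamma_m$, governs the best such learner, the best hypothesis set and the best Rademacher bound (Theorem~\ref{thm:main} and Section~\ref{sec:class}). It is large when noise can imitate the tasks one example at a time. This happens already for mixtures of two Gaussians, and it leads to environments in which a learned algorithm helps greatly while a learned prior hardly helps at all (Theorem~\ref{thm:sep}).

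Two questions remain. Our upper and lower bounds in terms of $\Gamma_m$ agree up to a polynomial, and we do not know the exact exponent. Also, the converse concerns learners that add a penalty to the loss by which they are judged. It does not cover surrogate losses or the majority vote of a posterior, for which we only rule out small uniform bounds (Theorem~\ref{thm:gauss}(b)). It would be useful to know how much of the gap to general algorithms these variants can close.

\appendix
\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
By construction $\eta_i\ge\eta_i^0$ and $\E(\eta_i-\eta_i^0)=\gamma$, which gives the first two claims. Given the indices $J$, the variables $w_j^0$ are independent and symmetric. Their signs, chosen by a fair coin when $w_j^0=0$, are therefore independent, fair and independent of the magnitudes.

The variable $w_j^0$ is a sum of $m$ independent symmetric terms whose second and fourth moments equal $1/L$. Hence $\E(w_j^0)^2=\rho$ and $\E(w_j^0)^4\le\rho+3\rho^2\le4\rho^2$. H\"older's inequality gives
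\[
\E|w_j^0|\ge\frac{(\E(w_j^0)^2)^{3/2}}{(\E(w_j^0)^4)^{1/2}}\ge\frac{\sqrt\rho}2 .
\]
Let $v_j=\max\{-w_j^0,0\}$. By symmetry, $\E v_j^2=\rho/2$ and $\E v_j\ge\sqrt\rho/4$. The two bounds on $w_j^-$ follow from $v_j-(w_j-w_j^0)\le w_j^-\le v_j$.

Finally, let $W=\sum_jw_j^-$, and let $W_i$ be the same quantity computed without the pair $(J_i,\eta_i)$. Then $|W-W_i|\le1$. The Efron--Stein inequality \citep{blm} gives $\Var W\le\sum_i\E(W-W_i)^2\le m$.

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
The vectors $\frac1k\sum_iy_ix_i$ and $yx$ are jointly Gaussian with independent coordinates. With $s=1/L$, their variances in each coordinate are $s+1/k$ and $s+1$, and their covariance is $s$. Their correlation $c\in(0,1)$ therefore satisfies
\[
c^2=\frac{ks^2}{(1+ks)(1+s)}\ge\frac k{4L^2}.
\]
After scaling to unit variance, the product of two corresponding coordinates has the law of $Z=\frac{1+c}2A^2-\frac{1-c}2B^2$, where $A$ and $B$ are independent standard Gaussians. For $\lambda=c/(1-c^2)$ we have $\lambda(1-c)<1$ and
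\[
\E e^{-\lambda Z}=\big[(1+\lambda(1+c))(1-\lambda(1-c))\big]^{-1/2}=\sqrt{1-c^2}.
\]
By Markov's inequality, a sum of $d$ independent copies of $Z$ is nonpositive with probability at most $(1-c^2)^{d/2}\le e^{-dk/(8L^2)}$.

\end{document}
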